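\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\LP}{\mathcal{L}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\bc}{\mathbin{-_{\preceq}}}
\newcommand{\sw}{\mathbin{\div_{\preceq}}}
\newcommand{\post}[2]{\par\noindent\textbf{(#1)}\hspace{2mm}#2\par}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Bounded Brutal Contraction and Severe Withdrawal:\\ A Short Proof by Upper Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the axiomatic characterization, due to Garapa, Ferm\'e and Reis, of the severe withdrawals generated by bounded ensconcements. On the way we prove their characterization of bounded brutal base contractions and their two identities linking these operations. The argument rests on one fact: for a bounded ensconcement, brutal contraction by a non-tautology keeps the largest upper set of the base that does not imply it. The base may be infinite, and the consequence operator need only satisfy inclusion, monotony and iteration.
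\end{abstract}

\section{Introduction}

A contraction describes how an agent gives up a belief. In the model of \citet{AGM85} it acts on a \emph{belief set}, that is, a set of sentences closed under consequence, and it can be guided by an \emph{epistemic entrenchment} ordering \citep{GM88}. \emph{Severe withdrawal} \citep{Rot91a,RP99} uses such an ordering very directly: a belief survives when it is strictly more entrenched than the sentence to be removed.

Beliefs can also be represented by a \emph{belief base}, which is an arbitrary set of sentences. \citet{Wil94} ordered bases by \emph{ensconcements}, defined \emph{brutal contraction} from these orderings, and gave a rule for extending an ensconcement to the whole language. An ensconcement on $A$ therefore yields two operations, a brutal contraction on $A$ and a withdrawal on the closure of $A$.

\citet{GFR16} studied both operations for bounded ensconcements. Their main result, Theorem~18, characterizes the resulting withdrawals by postulates. They also characterize the brutal contractions (Theorem~12) and show that each operation determines the other (Theorems~15 and~16). Their proof of Theorem~18 works with entrenchment relations on the whole language. It uses a representation result of Rott and Pagnucco, two results of Williams, compactness, and several auxiliary results proved separately. Their proof of Theorem~12 goes through the characterization of arbitrary brutal contractions and two further postulates, \emph{clustering} and \emph{uniform behaviour}. The subject was continued in two journal articles \citep{GFR17,FGR17}. Later, \citet{MGR23} reported a flaw in the original theorems connecting ensconcement with entrenchment and proposed two repairs. Nothing below depends on those theorems.\footnote{Theorem numbers and comparisons of proofs refer to the 2016 report. For the three later articles we rely on their abstracts.}

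Our proof works with the upper sets of the base. When the ordering is bounded, every proper upper set consists of the sentences strictly above a single element. This has two consequences. First, both of Williams's constructions can be read off from the largest upper set that does not imply the input. Second, for the ordering recovered from a contraction, every nonempty proper upper set is itself an outcome of that contraction. The postulates of vacuity and strong inclusion then say precisely that the contraction selects the largest admissible upper set. The theorem on withdrawals follows by intersecting with the base. In this way we obtain all four theorems without using any earlier result on belief change.

Several ingredients are old. Nested families of theories or models appear in the spheres of \citet{Gro88}, as a special case of the fallbacks of \citet{LR91}, and in the sphere semantics for severe withdrawal of \citet{RP99}. Entrenchment is computed from the upper parts of a ranked base by \citet{Rot91b}, \citet{Neb94} and \citet{Wil94}. The ordering that we recover from a contraction, and the translations between the two operations, are those of \citet{GFR16}. Our contribution is the shorter argument.

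Section~2 collects the definitions. Section~3 states the results for bases and Section~4 those for belief sets. All proofs are given in full in the appendix.

\section{Background}

\subsection{Formal preliminaries}

Let $\LP$ be a set of sentences and $\Cn$ an operator on its subsets such that $X\subseteq\Cn(X)=\Cn(\Cn(X))$, and $\Cn(X)\subseteq\Cn(Y)$ whenever $X\subseteq Y$. Nothing else is assumed about the logic, so the usual compact supraclassical setting is included. We write $X\vdash\alpha$ for $\alpha\in\Cn(X)$. If $\alpha\in\Cn(\emptyset)$ we write $\vdash\alpha$ and call $\alpha$ a \emph{tautology}. Throughout, $A\subseteq\LP$ is an arbitrary belief base and $K=\Cn(A)$. An operator $-$ on $A$ assigns a set of sentences $A-\alpha$ to each $\alpha\in\LP$, and likewise for an operator $\div$ on $K$.

A total preorder $\preceq$ on $A$, with strict part $\prec$, is \emph{bounded} if every nonempty subset of $A$ has a least and a greatest element, not necessarily unique. A set $U\subseteq A$ is an \emph{upper set} if $\gamma\in U$ and $\gamma\preceq\delta$ imply $\delta\in U$. For $\gamma\in A$ we put
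\[
A_\gamma=\{\delta\in A:\gamma\prec\delta\}.
\]

\subsection{Ensconcement and Brutal Contraction}

An \emph{ensconcement} on $A$ is a total preorder $\preceq$ such that, for all $\gamma,\delta\in A$:

\smallskip
\post{$\preceq$1}{If $\nvdash\gamma$, then $A_\gamma\nvdash\gamma$.}
\post{$\preceq$2}{If $\nvdash\gamma$ and $\vdash\delta$, then $\gamma\prec\delta$.}
\post{$\preceq$3}{If $\vdash\gamma$ and $\vdash\delta$, then $\gamma\preceq\delta$.}
\smallskip

\noindent The \emph{cut} of $\alpha\in K$ and the \emph{proper cut} of $\alpha\in\LP$ are, respectively,
\[
\cut_\preceq(\alpha)=\{\gamma\in A:A_\gamma\nvdash\alpha\},\qquad
\cut_\prec(\alpha)=\{\gamma\in A:\{\delta\in A:\gamma\preceq\delta\}\nvdash\alpha\}.
\]

\begin{definition}[\citealp{Wil94}]
The \emph{brutal contraction} based on an ensconcement $\preceq$ is given by $A\bc\alpha=A$ if $\vdash\alpha$, and $A\bc\alpha=\cut_\prec(\alpha)$ otherwise.
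\end{definition}

An operator that equals $\bc$ for some bounded ensconcement $\preceq$ is a \emph{bounded brutal base contraction}.

\subsection{Severe Withdrawal}

Williams extends an ensconcement to the following relation on $\LP$, whose strict part we denote by $<_\preceq$:
\[
\alpha\leq_\preceq\beta\quad\text{iff}\quad \alpha\notin K,\ \text{ or }\ \alpha,\beta\in K\text{ and }\cut_\preceq(\beta)\subseteq\cut_\preceq(\alpha).
\]
Rott's rule for severe withdrawal is then applied to this relation.

\begin{definition}[\citealp{GFR16}]
For a bounded ensconcement $\preceq$ on $A$, the \emph{ensconcement-based severe withdrawal} related to $(A,\preceq)$ is given by $K\sw\alpha=K$ if $\vdash\alpha$, and $K\sw\alpha=\{\beta\in K:\alpha<_\preceq\beta\}$ otherwise.
\end{definition}

We use the following postulates, numbered as in \citet{RP99}.

\smallskip
\post{$\div$1}{$K\div\alpha=\Cn(K\div\alpha)$.}
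\post{$\div$2}{$K\div\alpha\subseteq K$.}
\post{$\div$3}{If $\alpha\notin K$ or $\vdash\alpha$, then $K\subseteq K\div\alpha$.}
\post{$\div$4}{If $\nvdash\alpha$, then $\alpha\notin K\div\alpha$.}
\post{$\div$6}{If $\Cn(\{\alpha\})=\Cn(\{\beta\})$, then $K\div\alpha=K\div\beta$.}
\post{$\div$9}{If $\alpha\notin K\div\beta$, then $K\div\beta\subseteq K\div\alpha$.}

\section{Bounded Brutal Base Contractions and Upper Sets}

We begin with the description of brutal contraction on which the other results rest.

\begin{theorem}\label{largest}
Let $\preceq$ be a bounded ensconcement on $A$ and let $\nvdash\alpha$. Then $A\bc\alpha$ is the largest upper set that does not imply $\alpha$.
\end{theorem}

The postulates for an operator $-$ on $A$ are these.

\smallskip
\post{Success}{If $\nvdash\alpha$, then $A-\alpha\nvdash\alpha$.}
\post{Inclusion}{$A-\alpha\subseteq A$.}
\post{Vacuity}{If $A\nvdash\alpha$, then $A\subseteq A-\alpha$.}
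\post{Failure}{If $\vdash\alpha$, then $A-\alpha=A$.}
\post{Relative Closure}{$A\cap\Cn(A-\alpha)\subseteq A-\alpha$.}
\post{Strong Inclusion}{If $A-\beta\nvdash\alpha$, then $A-\beta\subseteq A-\alpha$.}
\post{Upper Bound}{If $\emptyset\neq X\subseteq A\setminus\Cn(\emptyset)$, then $\{A-\alpha:\alpha\in X\}$ has a largest member.}
\post{Lower Bound}{If $\emptyset\neq X\subseteq A\setminus\Cn(\emptyset)$, then $\{A-\alpha:\alpha\in X\}$ has a smallest member.}
\smallskip

\noindent Here and elsewhere, the largest member of a family contains all the others, and the smallest is contained in all the others.

\begin{theorem}[{\citealp[Theorem~12]{GFR16}}]\label{base}
An operator on $A$ is a bounded brutal base contraction if and only if it satisfies the eight postulates above.
\end{theorem}

\section{From Bounded Brutal Base Contraction to Ensconcement-based Severe Withdrawal}

The two operations are defined from different cuts. Theorem~\ref{largest} lets us compare them directly.

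\begin{theorem}[{\citealp[Theorems~15 and~16]{GFR16}}]\label{link}
Let $\preceq$ be a bounded ensconcement on $A$. For every $\alpha\in\LP$,
\[
K\sw\alpha=\Cn(A\bc\alpha)\qquad\text{and}\qquad A\bc\alpha=(K\sw\alpha)\cap A.
\]
\end{theorem}

\subsection{Axiomatic Characterization}

One more postulate ties an operator on $K$ to the base $A$.

\smallskip
\post{Base-reduction}{If $K\div\alpha\vdash\beta$, then $(K\div\alpha)\cap A\vdash\beta$.}
\smallskip

For an operator on $K$, the set $X$ in the two bound postulates may be taken to range over subsets of $A$ or over subsets of $K$. We cover both readings. Say that $\div$ satisfies \emph{upper and lower bound on $B$} if $\{K\div\alpha:\alpha\in X\}$ has a largest and a smallest member whenever $\emptyset\neq X\subseteq B\setminus\Cn(\emptyset)$.

\begin{theorem}[{\citealp[Theorem~18]{GFR16}}]\label{main}
For an operator $\div$ on $K=\Cn(A)$, the following are equivalent.
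\begin{enumerate}
\item[(i)] There is a bounded ensconcement $\preceq$ on $A$ such that $\div$ is the ensconcement-based severe withdrawal related to $(A,\preceq)$.
\item[(ii)] $\div$ satisfies $(\div1)$ to $(\div4)$, $(\div6)$, $(\div9)$, base-reduction, and upper and lower bound on $K$.
\item[(iii)] $\div$ satisfies $(\div1)$, $(\div3)$, $(\div4)$, $(\div9)$, base-reduction, and upper and lower bound on $A$.
\end{enumerate}
\end{theorem}

On either reading, the original list of postulates follows from (ii) and implies (iii). Condition (iii) also shows that $(\div2)$ and $(\div6)$ can be dropped from that list.

\section{Conclusions}

For a bounded ensconcement and a non-tautological input, brutal contraction keeps the largest upper set that does not imply the input, and the associated withdrawal keeps the closure of that set. One construction of an ordering therefore suffices for both characterizations, and no entrenchment relation has to be recovered from the withdrawal. Since neither connectives nor compactness are used, the characterizations hold for every consequence operator satisfying inclusion, monotony and iteration. Boundedness is used in Lemma~\ref{order}, and we make no claim about unbounded ensconcements.

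\section*{Appendix: Proofs}

\subsection*{A Preliminary Lemma}

\begin{lemma}\label{order}
Let $\preceq$ be a bounded total preorder on $A$.
\begin{enumerate}
\item[(a)] If $U$ is an upper set and $\gamma\in A\setminus U$, then $U\subseteq A_\gamma$.
\item[(b)] The upper sets are exactly $A$ and the sets $A_\gamma$ with $\gamma\in A$.
\item[(c)] Every nonempty family of upper sets has a largest and a smallest member.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) No $\delta\in U$ satisfies $\delta\preceq\gamma$, and $\preceq$ is total.

(b) The listed sets are upper sets by transitivity. Given an upper set $U\neq A$, choose $\gamma$ greatest in $A\setminus U$. Then $A_\gamma\subseteq U$, and (a) gives equality.

(c) If $\gamma\preceq\delta$, then $A_\delta\subseteq A_\gamma$. So in a nonempty family of sets $A_\gamma$, a least index gives the largest member and a greatest index the smallest. The only other upper set is $A$, which contains them all.
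\end{proof}

\subsection*{Proofs}

\noindent\textbf{Proof of Theorem~\ref{largest}}

\noindent The empty upper set does not imply $\alpha$, so by Lemma~\ref{order}(c) there is a largest upper set $M$ with $M\nvdash\alpha$. For $\gamma\in A$, the upper set $\{\delta\in A:\gamma\preceq\delta\}$ fails to imply $\alpha$ exactly when it is contained in $M$, that is, when $\gamma\in M$. Thus $\cut_\prec(\alpha)=M$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{base}}

\noindent\emph{From the construction to the postulates.}
Let $-$ be $\bc$ for a bounded ensconcement $\preceq$. Inclusion and failure hold by definition, and success and vacuity by Theorem~\ref{largest}. Every outcome $A-\beta$ is an upper set, so Lemma~\ref{order}(c) gives upper and lower bound. If $A-\beta\nvdash\alpha$, then $\nvdash\alpha$, and $A-\beta\subseteq A-\alpha$ by Theorem~\ref{largest}. This is strong inclusion.

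For relative closure, let $\gamma\in A\setminus(A-\alpha)$, so that $\nvdash\alpha$. The tautologies in $A$ form an upper set by ($\preceq$2). This set does not imply $\alpha$, so it is contained in $A-\alpha$. Hence $\nvdash\gamma$, and $A_\gamma\nvdash\gamma$ by ($\preceq$1). Since $A-\alpha\subseteq A_\gamma$ by Lemma~\ref{order}(a), we get $A-\alpha\nvdash\gamma$.

\medskip
\noindent\emph{From the postulates to the construction.}
Let $-$ satisfy the eight postulates. For $\gamma\in A$ put $S(\gamma)=A-\gamma$ if $\nvdash\gamma$, and $S(\gamma)=\emptyset$ if $\vdash\gamma$. By inclusion and success, $S(\gamma)\subseteq A\setminus\{\gamma\}$. Define a preorder on $A$ by
\[
\gamma\preceq\delta\quad\text{iff}\quad S(\delta)\subseteq S(\gamma).
\]
For all $\alpha\in\LP$ and $\gamma\in A$,
\begin{equation}\label{key}
\text{if }\gamma\notin A-\alpha,\text{ then }A-\alpha\subseteq S(\gamma).
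\end{equation}
Indeed, relative closure gives $A-\alpha\nvdash\gamma$, so $\nvdash\gamma$ and strong inclusion applies.

\step{The preorder is total and bounded.}
Let $\tau\in A$ be a tautology. Then $S(\tau)=\emptyset$, while relative closure gives $\tau\in S(\gamma)$ for every non-tautology $\gamma\in A$. So the tautologies in $A$, if there are any, form a single class strictly above everything else. This proves ($\preceq$2) and ($\preceq$3). Upper and lower bound say that every nonempty set of non-tautologies in $A$ has a least and a greatest element. Hence so does every nonempty subset of $A$. Applied to two-element subsets, this also gives totality.

\step{The preorder is an ensconcement.}
Let $\gamma,\delta\in A$. If $\gamma\preceq\delta$, then $\gamma\notin S(\delta)$, because $\gamma\notin S(\gamma)$. Conversely, if $\gamma\notin S(\delta)$, then $\gamma\preceq\delta$: this is trivial when $\vdash\delta$, and otherwise it is \eqref{key} with $\alpha=\delta$. By totality,
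\begin{equation}\label{levels}
S(\delta)=A_\delta.
\end{equation}
Now ($\preceq$1) is an instance of success.

\step{The operators agree.}
For $\vdash\alpha$ this is failure, so let $\nvdash\alpha$. By \eqref{key} and \eqref{levels}, each element of $A-\alpha$ is strictly above each element of $A\setminus(A-\alpha)$. Thus $A-\alpha$ is an upper set, and by success it does not imply $\alpha$.

Let $U$ be any nonempty upper set with $U\nvdash\alpha$. By Lemma~\ref{order}(b) and \eqref{levels}, either $U=A$ or $U=A-\delta$ for some $\delta\in A$. Then $U\subseteq A-\alpha$, by vacuity in the first case and by strong inclusion in the second. So $A-\alpha$ is the largest upper set not implying $\alpha$, and it equals $A\bc\alpha$ by Theorem~\ref{largest}. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{link}}

\noindent Consider the first identity. If $\vdash\alpha$, both sides are $K$. If $\alpha\notin K$, then $A\bc\alpha=A$ and $\alpha<_\preceq\beta$ for every $\beta\in K$, so again both sides are $K$.

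Let $\alpha\in K$ and $\nvdash\alpha$. Both sides are subsets of $K$, so fix $\beta\in K$. Since $A_\gamma$ shrinks as $\gamma$ rises, $\cut_\preceq(\alpha)$ and $\cut_\preceq(\beta)$ are upper sets. By Lemma~\ref{order}(c), one contains the other. Therefore
\begin{align*}
\alpha<_\preceq\beta
&\iff \cut_\preceq(\alpha)\not\subseteq\cut_\preceq(\beta)\\
&\iff \text{some $A_\gamma$ implies $\beta$ but not $\alpha$}\\
&\iff \text{some upper set implies $\beta$ but not $\alpha$} &&\text{(Lemma~\ref{order}(b) and $A\vdash\alpha$)}\\
&\iff A\bc\alpha\vdash\beta &&\text{(Theorem~\ref{largest}).}
\end{align*}
This proves the first identity. The second follows from it, since $\bc$ satisfies inclusion and relative closure by Theorem~\ref{base}. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{main}}

\step{(i)$\Rightarrow$(ii).}
By Theorem~\ref{link}, $K\div\alpha=\Cn(A\bc\alpha)$ and $(K\div\alpha)\cap A=A\bc\alpha$. This gives $(\div1)$, $(\div2)$ and base-reduction. By Theorem~\ref{base}, $\bc$ satisfies the base postulates. On taking closures, vacuity and failure give $(\div3)$, success gives $(\div4)$, and strong inclusion gives $(\div9)$. Sentences with the same consequences are implied by the same sets, so $\bc$ treats them alike, which gives $(\div6)$. Finally, each $K\div\alpha$ is the closure of an upper set, so both bounds on $K$ follow from Lemma~\ref{order}(c) and monotony.

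\step{(ii)$\Rightarrow$(iii).}
This holds because $A\subseteq K$.

\step{(iii)$\Rightarrow$(i).}
Put $A-\alpha=(K\div\alpha)\cap A$. By $(\div1)$ and base-reduction,
\begin{equation}\label{trace}
\Cn(A-\alpha)=K\div\alpha.
\end{equation}
Inclusion and relative closure for $-$ are immediate. In view of \eqref{trace}, $(\div3)$ gives vacuity and failure, $(\div4)$ gives success, and $(\div9)$ gives strong inclusion. Intersection with $A$ preserves inclusions, so $-$ satisfies upper and lower bound. By Theorem~\ref{base}, $-$ equals $\bc$ for some bounded ensconcement $\preceq$ on $A$. By \eqref{trace} and Theorem~\ref{link}, $K\div\alpha=\Cn(A\bc\alpha)=K\sw\alpha$ for every $\alpha$. \qed

\end{document}
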